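# APPROXIMATING THE EFFICIENT SETS OF ALL INITIAL STATES IN VECTOR-VALUED MARKOV DECISION PROCESSES: SHARP BOUNDS IN THE MULTICHAIN CASE

Claude

*Autonomous unpublished manuscript*

We determine how many Markov policies are needed, in the worst case, for convex combinations of their average rewards to approximate the efficient sets of all initial states within $\varepsilon$. For a fixed number $m\ge2$ of criteria, rewards in $[0,1]^m$, at most $N$ states, at most $\kappa$ ergodic sets, and arbitrary finite action sets, the answer is of order $\varepsilon^{-(m-1)/2}\min\{N,\varepsilon^{-j}\}^{1/2}$, where $j=\min\{(\kappa-2)^+,m-1\}$. Optimal deterministic stationary policies attain this order. The same order governs the size of the comparison set in an approximate form of Wakuta's optimality test.

## 1. INTRODUCTION

We consider vector-valued Markov decision processes (VMDPs) with $m$ average reward criteria. Exact descriptions of their efficient solutions have been given by several authors. Thomas [16] and Wakuta and Togawa [19] treated completely ergodic models, Durinovic, Lee, Katehakis, and Filar [12] treated multichain models with a given initial distribution, and Luo and Pappas [14] recently treated unichain models. Wakuta [18] studied policies of a multichain model that are nondominated from every initial state. He showed that a single set of deterministic stationary policies generates the efficient sets of all initial states. He also showed that optimality can be decided by systems of linear inequalities, with one inequality for each member of such a set [18, Lemma 3.1, Thms. 3.4 and 4.3]. Our aim is to find how small this set can be made when an error $\varepsilon$ is allowed.

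Approximation for one given initial state was studied by Chatterjee [9] and Brázdil et al. [7]; see also Diakonikolas and Yannakakis [10]. Let the rewards lie in $[0,1]^m$, fix $m\ge2$, and put $d=m-1$. For one initial state, the worst-case number of policies is of order $\varepsilon^{-d/2}$, by the approximation theory of Dudley [11] and Bronshteyn and Ivanov [8]. For $N$ initial states, this theory gives $O(N\varepsilon^{-d/2})$ when applied to each value set and $O((N/\varepsilon)^{d/2})$ when applied to their sum. A uniform grid of weights gives $O(\varepsilon^{-d})$ (cf. Barreto et al. [4]). We know of no earlier lower bound above $\varepsilon^{-d/2}$.

We prove that, for models with at most $N$ states, at most $\kappa$ ergodic sets, and no bound on the number of actions, the worst-case number of Markov policies is of order

$$M(N,\kappa,\varepsilon)=\varepsilon^{-d/2}\min\{N,\varepsilon^{-j}\}^{1/2},\qquad j=\min\{\max\{\kappa-2,0\},d\}. \tag{1.1}$$

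Thus, serving all initial states costs a factor $\sqrt N$, up to a ceiling set by the number of ergodic sets. A second ergodic set costs nothing. Each further one, up to the $(m+1)$st, raises the ceiling by $\varepsilon^{-1/2}$. When $\kappa\ge m+1$ and $N\ge\varepsilon^{-d}$, the number is the square of that for one initial state, and the uniform grid is best possible.

The upper bound (Section 3) uses only optimal deterministic stationary policies with constant weights. The lower bound (Section 4) allows nonoptimal, randomized, and time-dependent policies. It holds even if the set only has to make Wakuta's test reject the policies that can be improved by more than $\varepsilon$ in every criterion. Section 5 treats all initial distributions, models with two actions per state, and two situations in which the extra factor disappears. All constants depend on $m$, and we make no claim about running time.

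The geometry in Section 3 draws on earlier work. Lemma 3.1 is the argument of [8,11]. Lemmas 3.2 and 3.3 are a functional form, proved here directly, of the volume-sensitive bounds of Arya, da Fonseca, and Mount [3] and Arya et al. [2]. The idea of counting small caps through their large polars is theirs.

## 2. DEFINITIONS AND PRELIMINARIES

Inequalities between vectors, weak or strict, hold in every component. We write $\mathbf 1=(1,\dots,1)$, $|\cdot|$ for the Euclidean norm, and $\Delta=\{c\in R^m\mid c\ge0,\ \sum_kc^k=1\}$. Throughout, $m\ge2$, $d=m-1$, and $0<\varepsilon\le1$. The letter $C$ denotes positive constants depending only on $m$.

A VMDP has a finite state space $S$, finite action sets $A(i)$, a transition law $p(i'|i,a)$, and rewards $r(i,a)\in[0,1]^m$. Let $\Pi$ be the set of all randomized history-remembering policies and $\Pi_D$ the set of deterministic stationary ones. A policy is *Markov* if its action probabilities depend only on the time and the current state. The model *has at most $\kappa$ ergodic sets* if the chain of every $f\in\Pi_D$ has at most $\kappa$ recurrent classes. The value of $\pi\in\Pi$ is

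$$\phi_\pi(i)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^TE_\pi[r(X_t,Y_t)\mid X_1=i], \tag{2.1}$$

where $X_t$ and $Y_t$ are the state and action at time $t$ and the lower limit is componentwise. A policy is *optimal* if its value is nondominated at every initial state. A policy $f$ is *$\varepsilon$-optimal* if there are no $i\in S$ and $\pi\in\Pi$ with $\phi_\pi(i)>\phi_f(i)+\varepsilon\mathbf 1$. Put

$$K_i=\operatorname{co}\{\phi_f(i)\mid f\in\Pi_D\},\qquad h_i(c)=\max_{v\in K_i}\langle c,v\rangle .$$

We use two known facts; see [18, Prop. 2.1] for the first and Blackwell [6] for the second.

**PROPOSITION 2.1:**

(i) *For every $\pi\in\Pi$, all limit points of the averages in (2.1) belong to $K_i$.*

(ii) *For every $c\in R^m$, there is an $f_c\in\Pi_D$ with $\langle c,\phi_{f_c}(i)\rangle=h_i(c)$ for all $i\in S$.*

Consequently, the *loss*

$$L_\pi(i,c)=h_i(c)-\langle c,\phi_\pi(i)\rangle$$

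is nonnegative for $c\in\Delta$, and $f_c$ is optimal whenever $c>0$. Since all values lie in $[0,1]^m$,

$$|L_\pi(i,c)-L_\pi(i,c')|\le\|c-c'\|_1. \tag{2.2}$$

**DEFINITION 2.1:** *Let $\Lambda\subset\Pi$ be finite and nonempty.*

(i) *$\Lambda$ is an $\varepsilon$-cover if, for all $i\in S$ and $\pi\in\Pi$, some $v\in\operatorname{co}\{\phi_\sigma(i)\mid\sigma\in\Lambda\}$ satisfies $v+\varepsilon\mathbf 1\ge\phi_\pi(i)$.*

(ii) *$\Lambda$ is an $\varepsilon$-test set if a policy $f\in\Pi_D$ is $\varepsilon$-optimal whenever the system*

$$\langle c,\phi_f(i)\rangle\ge\langle c,\phi_\sigma(i)\rangle\quad(\sigma\in\Lambda),\qquad c>0, \tag{2.3}$$

*has a solution $c=c(i)$ for each $i\in S$.*

The systems (2.3) are those of [18, Thm. 4.3], with $\Lambda$ as the comparison set.

**PROPOSITION 2.2:** *A finite nonempty set $\Lambda\subset\Pi$ is an $\varepsilon$-cover if and only if*

$$\min_{\sigma\in\Lambda}L_\sigma(i,c)\le\varepsilon,\qquad i\in S,\ c\in\Delta. \tag{2.4}$$

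*Every $\varepsilon$-cover is an $\varepsilon$-test set.*

PROOF: By separation, a vector $w$ lies below some point of $\operatorname{co}\{\phi_\sigma(i)\mid\sigma\in\Lambda\}+\varepsilon\mathbf 1$ if and only if $\langle c,w\rangle\le\max_\sigma\langle c,\phi_\sigma(i)\rangle+\varepsilon$ for all $c\in\Delta$. As $\max_\pi\langle c,\phi_\pi(i)\rangle=h_i(c)$, the first assertion follows. Now let $c(i)$ solve (2.3), normalized to lie in $\Delta$. Then (2.4) gives $L_f(i,c(i))\le\varepsilon$, which rules out $\phi_\pi(i)>\phi_f(i)+\varepsilon\mathbf 1$. ■

By (2.2), it is enough to verify (2.4) on a dense subset of $\Delta$.

## 3. COVERS BY OPTIMAL DETERMINISTIC STATIONARY POLICIES

For $x\in R^d$, let $c(x)=(x_1,\dots,x_d,1-\sum_kx_k)$, and write $f_x$ for $f_{c(x)}$. The open simplex $U=\{x\mid c(x)>0\}$ has volume at most 1. We identify $v\in R^m$ with the affine function $v(x)=\langle c(x),v\rangle$, whose gradient is $\nabla v=(v^k-v^m)_{k\le d}$.

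Given a polytope $K\subset R^m$, define the *gap* of $v\in K$ at $x$ by

$$\gamma(v,x)=\max_{w\in K}w(x)-v(x).$$

We call $v$ *active* at $x$ if $\gamma(v,x)=0$. We say that $x$ *serves* $y$ if every $v$ active at $x$ has $\gamma(v,y)\le\varepsilon$. Gaps are nonnegative and add under Minkowski sums. Hence, if $x$ serves $y$ for a sum of polytopes, it does so for each summand.

**LEMMA 3.1:** *Suppose that $\nabla K\subset[-m,m]^d$. Then a dense subset of $U$ can be partitioned into at most $C\varepsilon^{-d/2}$ cells of diameter at most $\sqrt\varepsilon$, such that any two points of a cell serve each other.*

PROOF: Outside finitely many hyperplanes, exactly one $v_x\in K$ is active at $x$. Divide $[-m,m+1]^d$ into at most $C\varepsilon^{-d/2}$ pieces of diameter at most $\sqrt\varepsilon$, and classify such $x\in U$ by the piece containing $x+\nabla v_x$. We have

$$\langle\nabla v_x-\nabla v_y,x-y\rangle=\gamma(v_x,y)+\gamma(v_y,x).$$

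Therefore, two points of the same cell satisfy $|x-y|^2+2\gamma(v_x,y)+2\gamma(v_y,x)\le\varepsilon$. ■

To share weights among many polytopes, we need control of the volumes of the regions that serve a point. Suppose that $\nabla K$ has nonempty interior, and set

$$G(y)=\{\nabla v\mid v\in K,\ \gamma(v,y)\le\varepsilon\},\qquad \|u\|_y=\frac1\varepsilon\max_{\xi,\xi'\in G(y)}\langle\xi-\xi',u\rangle .$$

Let $v_y$ be active at $y$ and let $t\ge1$. By considering $v_y+(v-v_y)/t\in K$, we see that

$$\gamma(v,y)\le t\varepsilon\quad\Longrightarrow\quad\nabla v-\nabla v_y\in t\,(G(y)-\nabla v_y). \tag{3.1}$$

Taking $t$ large shows that the compact convex set $G(y)$ has nonempty interior. Thus $\|\cdot\|_y$ is a norm. Let $b(y)$ be the volume of its unit ball.

**LEMMA 3.2:** *Suppose that $\nabla K\subset[-2,2]^d$ has nonempty interior.*

(i) *If $\|x-y\|_y\le\frac12$, then $x$ serves $y$ and $\frac12\|\cdot\|_y\le\|\cdot\|_x\le2\|\cdot\|_y$.*

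(ii) $\displaystyle\int_{R^d}b(y)^{-2}\,dy\le C\varepsilon^{-d}$.

PROOF: (i) Let $v\in K$, $g=\gamma(v,y)$, and $\bar g=\max\{g,\varepsilon\}$. By (3.1) with $t=\bar g/\varepsilon$,

$$|v_y(x)-v(x)-g|=|\langle\nabla v-\nabla v_y,x-y\rangle|\le\bar g/2 .$$

As $g-\bar g/2\ge-\varepsilon/2$ for every $v$, we get $0\le\gamma(v_y,x)\le\varepsilon/2$. Hence,

$$g-\bar g/2\le\gamma(v,x)\le g+\bar g/2+\varepsilon/2 .$$

If $v$ is active at $x$, this gives $g\le\varepsilon/2$. It also shows that a gap of at most $\varepsilon$ at either point implies a gap of at most $2\varepsilon$ at the other. The comparison of the norms follows from (3.1) with $t=2$, applied at $y$ and at $x$.

(ii) Let $G^{-1}(\xi)=\{x\mid\xi\in G(x)\}$. The graph of $G$ is closed, so the sets and functions below are measurable. Fix $y$. By John's theorem [13], there are a point $\zeta$ and an ellipsoid $\mathcal E$ centered at the origin such that

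$$\zeta+\mathcal E\subset G(y)\subset\zeta+d\mathcal E .$$

The unit ball of $\|\cdot\|_y$ then contains $(\varepsilon/2d)\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $d$. Thus,

$$\operatorname{vol}\mathcal E^\circ\le(2d/\varepsilon)^db(y),\qquad\operatorname{vol}(\mathcal E/2)\ge C^{-1}\varepsilon^d/b(y). \tag{3.2}$$

Take $\xi\in\zeta+\mathcal E/2$ and $x\in G^{-1}(\xi)$. The largest function $v\in K$ with gradient $\xi$ has gap at most $\varepsilon$ at both $x$ and $y$. For every $\xi'\in\mathcal E/2$, some $w\in K$ with gradient $\xi+\xi'$ has gap at most $\varepsilon$ at $y$. Therefore,

$$\langle\xi',x-y\rangle=(w(x)-v(x))+(v(y)-w(y))\le2\varepsilon .$$

It follows that $G^{-1}(\xi)\subset y+4\varepsilon\mathcal E^\circ$, and so

$$\operatorname{vol}G^{-1}(\xi)\le(8d)^db(y). \tag{3.3}$$

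Now integrate $1/b(y)$ over all pairs $(y,\xi)$ that satisfy $\xi\in G(y)$ and (3.3). Integrating first in $\xi$ gives at least $C^{-1}\varepsilon^d\int b(y)^{-2}dy$, by (3.2). For fixed $\xi\in[-2,2]^d$, the integral in $y$ is over a subset of $G^{-1}(\xi)$ and is at most $(8d)^d$, by (3.3). Comparing the two orders of integration proves (ii). ■

**LEMMA 3.3:** *Let $K'\subset[0,1]^m$ be a polytope, let $\varepsilon<1/m$, and put $U_\varepsilon=\{y\mid c(y)\ge\varepsilon\mathbf 1\}$. There is a finite family $\mathcal B$ of convex bodies in $U$ such that*

$$\sum_{B\in\mathcal B}\frac1{\operatorname{vol}B}\le C\varepsilon^{-d}, \tag{3.4}$$

*and each $y\in U_\varepsilon$ is served, for $K'$, by every point of some $B\in\mathcal B$.*

PROOF: Let $Q=\operatorname{co}\{0,\varepsilon\mathbf 1-e_1,\dots,\varepsilon\mathbf 1-e_m\}$, where the $e_k$ are the unit vectors. The polytope $K=K'+Q$ satisfies the hypothesis of Lemma 3.2. Using its norms, set

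$$B(y)=\{x\mid\|x-y\|_y\le1/20\},\qquad y\in U_\varepsilon .$$

At such $y$, the function $0$ is active in $Q$, and the member $(\varepsilon/c^k(y))(\varepsilon\mathbf 1-e_k)$ of $Q$ has gap at most $\varepsilon$. Hence,

$$\|x-y\|_y\ge|c^k(x)-c^k(y)|/c^k(y),\qquad k=1,\dots,m,$$

which shows that $B(y)\subset U$.

By Lemma 3.2(i), $b(x)\le2^db(y)=40^d\operatorname{vol}B(y)$ for $x\in B(y)$. So the integral of $b^{-2}$ over $B(y)$ is at least $40^{-2d}/\operatorname{vol}B(y)$. By Lemma 3.2(ii), every disjoint family of sets $B(y)$ satisfies (3.4). Each term of (3.4) is at least 1, so there is a finite maximal disjoint family $\mathcal B$.

For $y\in U_\varepsilon$, the set $B(y)$ meets some $B(y')\in\mathcal B$ at a point $z$. Then $\|\cdot\|_y\le2\|\cdot\|_z\le4\|\cdot\|_{y'}$, and every $x\in B(y')$ satisfies

$$\|x-y\|_y\le4\|x-z\|_{y'}+\|z-y\|_y\le9/20 .$$

Thus $x$ serves $y$ for $K$, and hence for $K'$. ■

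**THEOREM 3.1:** *Every* VMDP *with at most $N$ states has an $\varepsilon$-cover consisting of at most $C\sqrt N\varepsilon^{-d/2}$ policies $f_c$ with $c>0$.*

PROOF: It suffices to find a $3m\varepsilon$-cover of this size for $\varepsilon<1/m$. Apply Lemma 3.3 to each $K_i$, obtaining families $\mathcal B_i$. Draw $n=\lceil\sqrt N\varepsilon^{-d/2}\rceil$ independent uniform points from $U$. They all miss a given body $B$ with probability at most

$$(1-\operatorname{vol}B)^n\le\frac1{n\operatorname{vol}B}.$$

By (3.4), for some outcome at most $CN\varepsilon^{-d}/n$ members of $\bigcup_i\mathcal B_i$ are missed. Add one point from each of these. We obtain a set $X\subset U$ of at most $C\sqrt N\varepsilon^{-d/2}$ points that meets all the bodies.

Given $i\in S$ and $c\in\Delta$, define $y\in U_\varepsilon$ by $c(y)=(1-m\varepsilon)c+\varepsilon\mathbf 1$. Some $x\in X$ serves $y$ for $K_i$. Since $\phi_{f_x}(i)$ is active at $x$, we have $L_{f_x}(i,c(y))\le\varepsilon$. By (2.2), $L_{f_x}(i,c)\le(2m+1)\varepsilon\le3m\varepsilon$. ■

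The next bound does not depend on $N$. Its proof begins with the usual decomposition into strongly communicating classes (cf. Ross and Varadarajan [15]).

**THEOREM 3.2:** *Every* VMDP *with at most $\kappa$ ergodic sets has an $\varepsilon$-cover consisting of at most $C\varepsilon^{-(d+j)/2}$ policies $f_c$ with $c>0$, where $j$ is given by (1.1).*

PROOF: If $j=d$, take an $\varepsilon$-net of $\Delta$ in the norm $\|\cdot\|_1$ consisting of positive weights, and use (2.2). Assume that $j<d$, so that $\kappa\le j+2\le m$. It suffices to find a $3\varepsilon$-cover.

Consider all pairs $(f,E)$, where $f\in\Pi_D$ and $E$ is an ergodic set of $f$. The *gain* of the pair is the constant value of $\phi_f$ on $E$. Join two pairs if their sets intersect. For each connected component of this graph, take the union of its sets, and call these disjoint unions $S_1,\dots,S_q$. One pair from each component can be combined into a single policy, so $q\le\kappa$. Let $K^{(s)}$ be the convex hull of the gains in component $s$, and put

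$$t_s(x)=\max_{v\in K^{(s)}}v(x),\qquad t=(t_1,\dots,t_q).$$

At each $i\in S_s$, randomize over the actions $f(i)$ of the pairs $(f,E)$ with $i\in E$. This makes $S_s$ closed and irreducible. Hence, every ergodic set in $S_s$ can be reached with probability 1 from every state of $S_s$.

For an initial state $i$ and $f\in\Pi_D$, let $a_f^s$ be the probability that the chain of $f$ ends in an ergodic set contained in $S_s$. Then

$$\langle c(x),\phi_f(i)\rangle\le\langle a_f,t(x)\rangle\le h_i(c(x)). \tag{3.5}$$

The first inequality is clear. For the second, follow $f$ until one of its ergodic sets is entered, say in $S_s$. Then move to the set of a pair whose gain attains $t_s(x)$, and use the policy of that pair. Proposition 2.1(i) applies to the resulting policy.

Apply Lemma 3.1 to $K^{(1)}+\dots+K^{(q)}$, and let $Z$ be a cell. Put $\tau=(t_s-t_q)_{s<q}$. The set $\tau(Z)\subset R^{q-1}$ has diameter at most $C\sqrt\varepsilon$. We claim that there is a set $Z'\subset Z$ of at most $C\varepsilon^{-j/2}$ points such that, for each $y\in Z$,

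$$|\tau(y)-\lambda\tau(x)|\le\varepsilon\quad\text{for some }x\in Z'\text{ and }\lambda\ge0. \tag{3.6}$$

Let $\rho=\sup_Z|\tau|$. If $\rho\le\varepsilon$, and in particular if $q=1$, one point and $\lambda=0$ suffice. Otherwise, choose $y_0\in Z$ with $|\tau(y_0)|\ge\rho/2$. The directions $\tau(y)/|\tau(y)|$ of the nonzero vectors of $\tau(Z)$ lie on a sphere of dimension $q-2\le j$. Their distance from the direction of $\tau(y_0)$ is at most

$$2|\tau(y)-\tau(y_0)|/|\tau(y_0)|\le C\sqrt\varepsilon/\rho .$$

A maximal $(\varepsilon/\rho)$-separated set of these directions therefore has at most $C\varepsilon^{-j/2}$ elements. Let $Z'$ contain one preimage of each. Then (3.6) holds with $\lambda=|\tau(y)|/|\tau(x)|$, proving the claim.

Take $x,y,\lambda$ as in (3.6), let $f=f_x$ and $g=f_y$, and fix $i$. Equality holds throughout (3.5) for $f$ at $x$. Thus, the gain of every ergodic set that $f$ reaches from $i$ is active at $x$ in its $K^{(s)}$. Since $x$ serves $y$,

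$$\langle c(y),\phi_f(i)\rangle\ge\langle a_f,t(y)\rangle-\varepsilon .$$

Moreover, (3.5) gives $\langle a_g-a_f,t(x)\rangle\le0$ and $h_i(c(y))=\langle a_g,t(y)\rangle$. Consequently,

$$L_f(i,c(y))\le\varepsilon+\langle a_g-a_f,t(y)-\lambda t(x)\rangle\le3\varepsilon .$$

The last step uses (3.6) and the fact that $a_g-a_f$ has coordinate sum zero and $\|a_g-a_f\|_1\le2$. The policies $f_x$, $x\in Z'$, taken over all cells, form the required cover. ■

## 4. A LOWER BOUND FOR THE SYSTEMS OF LINEAR INEQUALITIES

In the model below, different initial states need accurate decisions in different small regions of the weight simplex. This alone would not give a lower bound, since one policy could serve a different region from each initial state. We prevent that by letting the initial states share decision states, arranged along nested intervals.

For $y\in(0,1]^d$, let $c_y=c(y/m)>0$. We specify a reward vector through its inner product with $c_y$: the function $a+\langle\xi,y\rangle$ stands for the vector $a\mathbf 1+m(\xi,0)$. All rewards used will lie in $[-m,2m]^m$. The map $r\mapsto(r+m\mathbf 1)/(3m)$ brings them into $[0,1]^m$ and divides all differences of values by $3m$. We therefore work with the tolerance $\eta=3m\varepsilon$, and we put $\delta=20480m\eta$.

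Fix $1\le j\le d$, and write $y''=(y_{j+1},\dots,y_d)$. Let $H\ge0$ and $n,n'\ge1$ be integers with

$$2^Hn^2\delta\le1,\qquad n'^2\delta\le1. \tag{4.1}$$

*Intervals and test points.* Put $\theta=4/5$. The interval of level 0 is $[0,1]$. From each interval of level $l<H$, delete an open middle part of length $\theta^{H-l}2^{-l}/8$. This leaves two intervals of level $l+1$. Since $\sum_{s\ge1}\theta^s/8=1/2$, an interval of level $l$ has length between $2^{-l-1}$ and $2^{-l}$.

Divide each interval of level $H$ into $n$ equal parts, and let $Y$ be the set of right endpoints of all the parts. Let $Z=\{1/n',2/n',\dots,1\}^{d-j}$, a single point if $j=d$. The *test points* are the elements of $Y^j\times Z$.

*Absorbing states.* There are $j+2$ absorbing states $\omega_0,\omega_*,\omega_1,\dots,\omega_j$, with *base rewards* $0,-1,y_1,\dots,y_j$, respectively. Each has the action set $Z$. Action $z$ earns the base reward plus the affine function $|y''|^2-|y''-z|^2$. All other states earn zero.

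*Interval states.* There is a state $(k,I)$ for each $k\le j$ and each interval $I$ of each level. Its action set is $Y\cap I$. Let $I$ have level $l$ and left endpoint $o$, and let $\alpha=2^{l-1}(z-o)\in[0,\frac12]$. Action $z$ leads to $\omega_k$ with probability $\alpha$, to $\omega_*$ with probability $\alpha(z+o)/2$, and to $\omega_0$ otherwise. The expected base reward of the next state is

$$2^{l-2}\big[(y_k-o)^2-(y_k-z)^2\big]. \tag{4.2}$$

*Roots.* There is a root for each $j$-tuple $(I_1,\dots,I_j)$ of intervals of level $H$. For each $k\le j$ and $0\le l\le H$, action 1 leads with probability

$$w_l=\theta^{H-l}/(10j)$$

to the state $(k,I)$, where $I$ is the interval of level $l$ containing $I_k$. These probabilities sum to at most $\frac12$, and the rest goes to $\omega_0$. Action 2 is the same, except that probability $2\eta$ is moved from $\omega_0$ to $\omega_*$. By (4.1), $\eta\le\frac18$, so both actions lead directly to $\omega_0$ with probability at least $\frac14$.

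The model has $j+2$ ergodic sets. Its number of states is

$$2^{jH}+j(2^{H+1}-1)+j+2\le3m\,2^{jH}. \tag{4.3}$$

For a test point $y$, let $i(y)$ be the root with $y_k\in I_k$ for all $k\le j$.

**LEMMA 4.1:** *For every Markov policy $\sigma$ and any distinct test points $y,\tilde y$,*

$$L_\sigma(i(y),c_y)+L_\sigma(i(\tilde y),c_{\tilde y})\ge4\eta. \tag{4.4}$$

PROOF: We first reduce to stationary policies. Choose a sequence of horizons along which the Cesàro means of the decision rules of $\sigma$ converge at every absorbing state. Let $\bar\sigma$ be the randomized stationary policy that uses these limits at absorbing states, the first rule of $\sigma$ at roots, and its second rule at interval states. From any root, the averages in (2.1) for $\sigma$ converge to $\phi_{\bar\sigma}$ along this sequence. Hence $\phi_\sigma\le\phi_{\bar\sigma}$ at all roots, and we may assume that $\sigma$ is stationary.

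Let $z_i$ denote the random action of $\sigma$ in state $i$, and let $I_l(y_k)$ be the interval of level $l$ containing $y_k$. By (4.2),

$$\begin{aligned}L_\sigma(i(y),c_y)={}&2\eta\,\sigma(2\mid i(y))+\sum_{k=1}^j\sum_{l=0}^Hw_l2^{l-2}E\big(y_k-z_{(k,I_l(y_k))}\big)^2\\&+\sum_\omega P(\omega)\,E|y''-z_\omega|^2,\end{aligned} \tag{4.5}$$

where $P(\omega)$ is the probability of absorption in $\omega$. Indeed, the scalarized value equals a constant minus the right-hand side, and a suitable policy makes every term vanish.

We use the inequality $|u-z|^2+|\tilde u-z|^2\ge|u-\tilde u|^2/2$. If $y''\ne\tilde y''$, the terms for $\omega_0$ contribute at least $1/(8n'^2)\ge4\eta$ to (4.4).

Otherwise, $y_k\ne\tilde y_k$ for some $k\le j$. Let $l$ be the largest level at which these two numbers lie in a common interval $I$. The state $(k,I)$ occurs in both losses, and contributes at least

$$w_l2^{l-3}(y_k-\tilde y_k)^2. \tag{4.6}$$

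If $l<H$, the two numbers are separated by the middle part of $I$. As $2\theta^3>1$, (4.6) is at least

$$\frac{(2\theta^3)^{H-l}\,2^{-H}}{5120j}\ge\frac{2^{-H}}{5120j}.$$

If $l=H$, they differ by at least $2^{-H-1}/n$, and (4.6) is at least $2^{-H}/(320jn^2)$. By (4.1), both bounds are at least $\delta/(5120m)=4\eta$. ■

**LEMMA 4.2:** *Every $\eta$-test set $\Lambda$ of Markov policies for this model has at least $(2^Hn)^jn'^{\,d-j}$ members.*

PROOF: Given a test point $y$, define $f\in\Pi_D$ as follows. It uses $y''$ at every absorbing state, an action nearest to $y_k$ at every state $(k,I)$, action 2 at $i(y)$, and action 1 at the other roots. Its loss for $c_y$ is $2\eta$ at $i(y)$ and zero elsewhere.

Changing its action at $i(y)$ raises its value there by $2\eta\mathbf 1$, so $f$ is not $\eta$-optimal. Hence, $c_y$ fails to solve (2.3) at some state. Since losses are nonnegative, this state is $i(y)$. Thus, some $\sigma\in\Lambda$ has $L_\sigma(i(y),c_y)<2\eta$. By Lemma 4.1, distinct test points require distinct policies $\sigma$. ■

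**THEOREM 4.1:** *Let $m\ge2$, $N\ge1$, $\kappa\ge1$, and $0<\varepsilon\le1$, and let $M=M(N,\kappa,\varepsilon)$ be given by (1.1).*

(i) *Every* VMDP *with at most $N$ states and at most $\kappa$ ergodic sets has a set of at most $CM$ optimal deterministic stationary policies that is both an $\varepsilon$-cover and an $\varepsilon$-test set.*

(ii) *For some such* VMDP*, every $\varepsilon$-test set of Markov policies, and hence every $\varepsilon$-cover by Markov policies, has at least $M/C$ members.*

PROOF: Part (i) follows from Theorems 3.1 and 3.2 and Proposition 2.2.

For (ii), if $\delta>1$, then $M\le\varepsilon^{-d}\le C$ and there is nothing to prove. Assume that $\delta\le1$, let $j$ be as in (1.1), and put $n'=\lfloor\delta^{-1/2}\rfloor$.

Suppose first that $j\ge1$ and $N\ge3m$. Choose the largest $H\ge0$ with $3m2^{jH}\le N$ and $2^H\delta\le1$, and put $n=\lfloor(2^H\delta)^{-1/2}\rfloor$. Then (4.1) holds. The model has $j+2\le\kappa$ ergodic sets and, by (4.3), at most $N$ states. The maximality of $H$ gives $2^{jH}\ge C^{-1}\min\{N,\varepsilon^{-j}\}$. By Lemma 4.2, every test set of Markov policies has at least

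$$(2^Hn)^jn'^{\,d-j}\ge2^{-d}\,2^{jH/2}\delta^{-d/2}\ge M/C$$

members.

If $j=0$ or $N<3m$, then $M\le C\varepsilon^{-d/2}$. Take a model with one state. For each $z\in\{1/n',\dots,1\}^d$, give it one action with reward $|y|^2-|y-z|^2$ and one with this reward reduced by $2\eta$. As in Lemma 4.1, the losses of a Markov policy at two distinct grid points sum to at least $1/(2n'^2)\ge4\eta$. As in Lemma 4.2, rejecting the reduced action at a grid point requires a policy with loss less than $2\eta$ there. So at least $n'^{\,d}\ge M/C$ policies are needed. ■

*Remark 4.1:* A multichain model may have optimal policies that no constant weight supports [18, Sect. 4]. Theorem 4.1 shows that they do not reduce the worst-case order of a cover, since (i) uses constant weights only and (ii) allows all Markov policies.

## 5. INITIAL DISTRIBUTIONS AND SPECIAL CASES

Durinovic et al. [12] evaluate policies at an initial distribution $\beta$. Put $\phi_\pi(\beta)=\sum_i\beta(i)\phi_\pi(i)$. We call $\Lambda$ an *$\varepsilon$-cover for all distributions* if Definition 2.1(i) holds with every $\beta$ in place of $i$. By Proposition 2.1(ii) and the proof of Proposition 2.2, this means that

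$$\min_{\sigma\in\Lambda}\sum_i\beta(i)L_\sigma(i,c)\le\varepsilon\quad\text{for all }\beta\text{ and all }c\in\Delta. \tag{5.1}$$

**THEOREM 5.1:** *Let $M'=\varepsilon^{-d/2}\min\{N,1/\varepsilon\}^{d/2}$. Every* VMDP *with at most $N$ states has an $\varepsilon$-cover for all distributions consisting of at most $CM'$ optimal deterministic stationary policies. For some* VMDP *with at most $N$ states and at most $m+1$ ergodic sets, every such cover by Markov policies has at least $M'/C$ members.*

PROOF: An $\varepsilon$-net of positive weights gives (5.1) with $C\varepsilon^{-d}$ policies. Alternatively, apply Lemma 3.1 to $N^{-1}\sum_iK_i$ with error $\varepsilon/N$, and choose one point $x$ in each cell. For every $y$ in that cell, $\sum_iL_{f_x}(i,c(y))\le\varepsilon$. This gives (5.1) with $C(N/\varepsilon)^{d/2}$ policies.

For the lower bound, if $\delta>1$ or $N<2m$, use Theorem 4.1(ii) with one state. Otherwise, take the model of Section 4 with $j=d$ and delete its roots. At most $2m2^H$ states remain. Choose the largest $H$ with $2m2^H\le N$ and $2^H\delta\le1$, and choose $n$ as before.

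For a test point $y$, let $\beta_y$ be the transition distribution of action 1 at the deleted root $i(y)$. The proof of Lemma 4.1 applies to the losses averaged over $\beta_y$ and $\beta_{\tilde y}$, with the first decision rule now used at interval states. So a Markov policy has averaged loss at most $\eta$ for at most one pair $(\beta_y,c_y)$. The number of test points is

$$(2^Hn)^d\ge2^{-d}(2^H/\delta)^{d/2}\ge M'/C.\qquad■$$

Thus, for $N\le1/\varepsilon$ and $\kappa\ge m+1$, the cost of serving all initial distributions is $N^{(m-1)/2}$, against $N^{1/2}$ for all initial states. The two orders differ when $m\ge3$.

The model of Section 4 has large action sets. For $\kappa\ge m+1$, they can be avoided at a logarithmic cost. Approximations of quadratic functions of logarithmic size are familiar from Ben-Tal and Nemirovski [5] and Yarotsky [20]. We use one built from maxima and averages.

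**THEOREM 5.2:** *There is a constant $C$ with the following property. If $\varepsilon\le\frac12$ and $N\ge C\log(1/\varepsilon)$, then there is a* VMDP *with at most $N$ states, at most $m+1$ ergodic sets, and at most two actions per state, for which every $\varepsilon$-test set of Markov policies has at least*

$$C^{-1}\varepsilon^{-d/2}\min\{N/\log(1/\varepsilon),\ \varepsilon^{-d}\}^{1/2}$$

*members.*

PROOF: Use the model of Section 4 with $j=d$ and with $4\delta$ in place of $\delta$. As before, we may assume that $4\delta\le1$. Only interval states can have more than two actions. Let $J$ be the least integer with $4^{-J}\le\eta$. We replace each state $(k,I)$ by states $F_s,F_s'$, $0\le s\le J$, and let the roots lead to $F_J$.

Let $I$ have level $l$ and left endpoint $o$, and put $u=2^l(y_k-o)$ and $\lambda_0=2^{-l-2}$. The transition probabilities that led to (4.2) are valid for every $z=o+2^{-l}a$ with $a\in[0,1]$, because $o+2^{-l-1}\le1$. They give the value $\lambda_0[u^2-(u-a)^2]$. Give $F_0$ the actions $a=0$ and $a=1$, and give $F_0'$ the single action $a=\frac12$. Define

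$$\lambda_{s+1}^{-1}=\lambda_s^{-1}+4^{-s-2},\qquad\rho_s=\lambda_{s+1}/\lambda_s=1-\lambda_{s+1}4^{-s-2}.$$

In $F_{s+1}$, the controller selects $F_s$ or $F_s'$. The process moves there with probability $\rho_s$ and to $\omega_*$ otherwise. From $F_{s+1}'$, it moves to each of $F_s$ and $F_s'$ with probability $\rho_s/2$ and to $\omega_0$ otherwise.

Let $Z_s$ be the set of multiples of $2^{-s}$ in $[0,1]$, and let $Z_s'=Z_{s+1}\setminus Z_s$. We claim that, for all real $u$, the optimal scalarized values at $F_s$ and $F_s'$ are

$$\lambda_s[u^2-\operatorname{dist}(u,Z_s)^2]-\mu_s\quad\text{and}\quad\lambda_s[u^2-\operatorname{dist}(u,Z_s')^2]-\mu_s,$$

where $\mu_0=0$ and $\mu_{s+1}=\rho_s\mu_s+1-\rho_s$. The induction step for $F_{s+1}$ follows from $Z_{s+1}=Z_s\cup Z_s'$. For $F_{s+1}'$, choose points $a\in Z_s$ and $a'\in Z_s'$ nearest to $u$. They are at distance $2^{-s-1}$, and their midpoint $\bar a$ is a point of $Z_{s+1}'$ nearest to $u$. The step follows from

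$$\tfrac12(u-a)^2+\tfrac12(u-a')^2=(u-\bar a)^2+4^{-s-2}.$$

The value of any policy at $F_J$ is thus an affine function of $u$ lying below $\lambda_Ju^2-\mu_J$. It lies below the tangent with the same slope, which touches at some real $a$. Its loss at $u\in[0,1]$ is therefore at least $\lambda_J(u-a)^2-4^{-J}$. Since $\lambda_J\ge\lambda_0/2$, this is at least

$$2^{l-3}(y_k-z)^2-\eta,\qquad z=o+2^{-l}a .$$

From the roots, each new state can be visited at only one time, so the reduction to stationary policies in Lemma 4.1 still applies. With $4\delta$ in (4.1), the quantity (4.6) is at least $16\eta$. In the new model it is halved and reduced by $2w_l\eta\le\eta$, so (4.4) remains true. Lemma 4.2 also remains true, with $f$ choosing actions optimal for $c_y$ in the new states.

The number of states has grown by a factor of at most $2J+2\le C\log(1/\varepsilon)$. Choosing $H$ and $n$ as in Theorem 4.1, with $N/(2J+2)$ in place of $N$, completes the proof. ■

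Finally, the extra factor in (1.1) requires both the restriction to Markov policies and the presence of random transitions. The first part below uses semi-stationary policies (cf. Wakuta [17]). The second uses the nearest-point construction of [8,11] with one net for all states, as in the mergeable kernels of Agarwal et al. [1].

**PROPOSITION 5.1:**

(i) *Every* VMDP *has an $\varepsilon$-cover of at most $C\varepsilon^{-d/2}$ policies that remember the initial state.*

(ii) *If all transitions are deterministic, there is an $\varepsilon$-cover of at most $C\varepsilon^{-d/2}$ deterministic stationary policies, not necessarily optimal.*

PROOF: (i) Lemma 3.1 gives, for each $i$, a list of at most $C\varepsilon^{-d/2}$ policies satisfying (2.4) at $i$. Pad the lists to equal length. Let the $s$th policy of the cover follow the $s$th entry in the list of its initial state.

(ii) The vectors $\phi_f(i)$, $f\in\Pi_D$, are the mean rewards of the simple cycles reachable from $i$. Given $z\in R^m$, choose a cycle whose mean is nearest to $z$, and route into it all states that can reach it. The remaining states form a closed set, on which we repeat this step. We obtain a policy $g_z\in\Pi_D$ whose value at each $i$ is nearest to $z$ among the vectors $\phi_f(i)$.

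Let $z$ range over a $\sqrt\varepsilon$-net, of size at most $C\varepsilon^{-d/2}$, of the sphere $|z|=2\sqrt m$. Given $i$ and $c\in\Delta$, put $v^*=\phi_{f_c}(i)$. The sphere contains $z^*=v^*+tc$ for some $t\ge1$. Choose $z$ in the net with $|z-z^*|\le\sqrt\varepsilon$, and put $v=\phi_{g_z}(i)$. From $|v-z|\le|v^*-z|$, we get

$$2t\langle c,v^*-v\rangle\le2\langle v-v^*,z-z^*\rangle-|v-v^*|^2\le\varepsilon .$$

This proves (2.4). ■

## 6. A NUMERICAL EXAMPLE

The effect of a shared decision state can be seen with five states. Let $m=2$ and $S=\{1,\dots,5\}$. States 1, 2, and 3 are absorbing and have two actions each:

$$r(1,1)=(1,0),\quad r(1,2)=(0,\tfrac13),$$
$$r(2,1)=(1,0),\quad r(2,2)=(0,1),$$
$$r(3,1)=(\tfrac13,0),\quad r(3,2)=(0,1).$$

States 4 and 5 have one action each, with zero reward and

$$p(1|4,1)=p(2|4,1)=p(2|5,1)=p(3|5,1)=\tfrac12 .$$

The values at these two states are as follows.

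| $(f(1),f(2))$ | $\phi_f(4)$ | $(f(2),f(3))$ | $\phi_f(5)$ |
|---|---|---|---|
| $(1,1)$ | $(1,0)$ | $(1,1)$ | $(\frac23,0)$ |
| $(1,2)$ | $(\frac12,\frac12)$ | $(1,2)$ | $(\frac12,\frac12)$ |
| $(2,1)$ | $(\frac12,\frac16)$ | $(2,1)$ | $(\frac16,\frac12)$ |
| $(2,2)$ | $(0,\frac23)$ | $(2,2)$ | $(0,1)$ |

Each $K_i$ has at most three efficient extreme points. Hence, three policies that remember the initial state form an $\varepsilon$-cover for every $\varepsilon$. Now let $\varepsilon<1/10$, and let $\Lambda\subset\Pi_D$ be an $\varepsilon$-cover.

1. At state 4, (2.4) with $c=(0,1)$ requires the pair $(2,2)$, and with $c=(\frac25,\frac35)$ it requires the pair $(1,2)$. So $\Lambda$ contains two policies with $f(2)=2$.

2. At state 5, the weight $(1,0)$ requires the pair $(1,1)$, and the weight $(\frac35,\frac25)$ requires the pair $(1,2)$. So $\Lambda$ contains two policies with $f(2)=1$.

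3. The policies with $(f(1),f(2),f(3))$ equal to $(2,2,2)$, $(1,2,2)$, $(1,1,2)$, and $(1,1,1)$ have zero loss at all states for $c^1$ in $[0,\frac14]$, $[\frac14,\frac12]$, $[\frac12,\frac34]$, and $[\frac34,1]$, respectively.

Thus, the smallest $\varepsilon$-cover by deterministic stationary policies has exactly four members.
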